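# Best-of-Both-Worlds Bandits under Global Differential Privacy: Optimal Rates for Every Finite Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-of-both-worlds bandit algorithm should be as good as the best specialized algorithm in each environment. Under pure global $\epsilon$-differential privacy, the existing guarantee requires bounded losses, carries extra logarithms, and has adversarial regret $O(\log^2T\sqrt{KT/\epsilon})$ for $K$ arms and $T$ rounds. We introduce PrivDuel, which needs only a bounded $p$-th moment for some $1<p<\infty$. Without knowing the environment or the horizon, it has regret

$$O\Big(\sqrt{KT}+(K/\epsilon)^{1-1/p}T^{1/p}\Big)\qquad\text{and}\qquad O\Big(\log T\sum_{i:\Delta_i>0}\Big(\frac1{\Delta_i}+\frac1{\epsilon\Delta_i^{1/(p-1)}}\Big)\Big)$$

against oblivious adversaries and in stochastic environments with gaps $\Delta_i$, respectively. It also adapts to an unknown amount of corruption, expressed by a self-bounding constraint. All three guarantees are optimal up to constants depending only on $p$. For bounded losses, a variant keeps the known stochastic guarantee and lowers the adversarial regret to $O(\sqrt{KT}+(K/\epsilon)\log^4(3+\epsilon T/K))$.

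## 1 Introduction

A bandit learner chooses one arm per round and sees only that arm's loss. Its regret can be logarithmic when losses are stationary, but grows polynomially when they are chosen adversarially. Best-of-both-worlds algorithms attain both behaviors without being told which applies (Bubeck & Slivkins, 2012). Without privacy, this adaptivity costs only constant factors (Zimmert & Seldin, 2021).

Global differential privacy requires the whole action sequence to be insensitive to any one round's losses. Anonymous (2026) gave the first best-of-both-worlds algorithm in this model, PrivDaS. For losses in $[0,1]$, it recovers the stochastic bound of Azize & Basu (2022) and the adversarial bound of Asi et al. (2025) up to logarithmic factors. That paper leaves open how to adapt to corruption, and how regret depends on tails, gaps and privacy when losses are unbounded.

We answer both questions. Two obstacles stand in the way of sharp rates. First, releasing a fresh noisy statistic whenever the sampling distribution changes is expensive, because an adversary can force many changes. Second, monitoring a running sum privately normally costs logarithmic factors.

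PrivDuel addresses the first obstacle by betting on the continuation of each trend that it monitors. A trend large enough to force a change earns negative regret, which pays for the fresh noise. It addresses the second with a tree counter that clips losses more severely on shorter blocks, so that the errors of the levels form a convergent series.

**Contributions.** For every finite $p>1$, we show that one private algorithm attains the optimal adversarial, stochastic and self-bounding rates simultaneously, up to constants. For bounded losses, we improve the main result of Anonymous (2026) in its own setting. In the table, $\alpha=1/(p-1)$ and $L=\log(3+\epsilon T/K)$.

| Algorithm | Losses | Adversarial | Stochastic, per suboptimal arm | Adapts to corruption |
|---|---|---|---|---|
| Asi et al. (2025) | bounded | $\sqrt{KT/\epsilon}$ | – | – |
| Tao et al. (2022) | $1<p\le2$ | – | $\frac{\log T}{\epsilon\Delta_i^\alpha}$ | – |
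| PrivDaS | bounded | $\log^2T\sqrt{KT/\epsilon}$ | $\frac{\log T}{\Delta_i}+\frac{\log T\log(3/\Delta_i)}\epsilon$ | – |
| Theorems 5.1, 5.2 | $1<p<\infty$ | $\sqrt{KT}+(K/\epsilon)^{1-1/p}T^{1/p}$ | $\frac L{\Delta_i}+\frac L{\epsilon\Delta_i^\alpha}$ | yes |
| Theorem 5.4 | bounded | $\sqrt{KT}+KL^4/\epsilon$ | $\frac L{\Delta_i}+\frac{L\log(3/\Delta_i)}\epsilon$ | yes |

## 2 Related work

**Best-of-both-worlds bandits.** Auer & Chiang (2016) adjust the sampling rates of poor arms using tests of constant reliability, and PrivDaS privatizes this scheme. We also use low-confidence tests in arm-specific epochs. Our gap-dependent analysis uses the self-bounding technique (Wei & Luo, 2018; Zimmert & Seldin, 2021). Non-private heavy-tailed guarantees for $p\le2$ are due to Huang et al. (2022), Cheng et al. (2024) and Zhao et al. (2025). The last of these offsets clipping bias with a bonus, and our update contains a similar correction.

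**Private stochastic and adversarial bandits.** Sajed & Sheffet (2019) and Azize & Basu (2022) treat bounded stochastic losses. For heavy-tailed stochastic losses, Tao et al. (2022) give gap-dependent upper and lower bounds when $p\le2$. Wu et al. (2023) prove the minimax lower bound and match it up to logarithms in stochastic environments. We know of no earlier globally private guarantee for adversarial heavy-tailed losses. For bounded adversarial losses, Agarwal & Singh (2017) asked whether the cost of privacy can be additive. The best published bandit bound we know is that of Asi et al. (2025).

**Private counting and betting.** Our counter modifies the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). Tao et al. (2022) let its clipping threshold depend on time, whereas ours depends on the level. Earning money through the identity $2\sum_s x_s\sum_{r<s}x_r=(\sum_sx_s)^2-\sum_sx_s^2$ is a standard idea in game-theoretic probability (Shafer & Vovk, 2001). We prove a version that tolerates clipping, privacy noise and noise-dependent stopping. Our sampling weights follow the potential-based approach of Cesa-Bianchi & Lugosi (2003).

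## 3 Problem setting

Let $T\ge K\ge2$, $0<\epsilon\le1$ and $1<p\le\infty$. In round $t$ the learner pulls $I_t\in[K]$ and observes $\ell_{t,I_t}$. It knows $K$, $\epsilon$ and $p$. Throughout, $O(\cdot)$ hides constants depending only on $p$, and

$$\alpha=\frac1{p-1},\qquad L=\log\Big(3+\frac{\epsilon T}K\Big),\qquad \mathrm{clip}_b(x)=\max\{-b,\min\{x,b\}\}.$$

**Oblivious adversarial environment.** The environment fixes distributions $P_1,P_2,\dots$ on $\mathbb R^K$ in advance. The vectors $\ell_t\sim P_t$ are independent and satisfy $\mathbb E|\ell_{t,i}|^p\le1$. For $p=\infty$ this means $|\ell_{t,i}|\le1$. Any other known scale is handled by rescaling. With $\mu_{t,i}=\mathbb E\ell_{t,i}\in[-1,1]$, the regret is

$$R_T=\max_{i\in[K]}\ \mathbb E\sum_{t=1}^T(\mu_{t,I_t}-\mu_{t,i}).$$

Point masses give the deterministic loss tables of Anonymous (2026), with the same regret.

**Stochastic and corrupted environments.** A *gap vector* is a vector $\Delta\in[0,2]^K$ with exactly one zero coordinate $i^\star$. An environment is *stochastic* if all $P_t$ are equal and $\Delta_i=\mu_i-\min_j\mu_j$ is a gap vector. Following Zimmert & Seldin (2021), the *$(\Delta,C)$ self-bounding constraint* is

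$$R_T\ \ge\ \mathbb E\sum_{t=1}^T\Delta_{I_t}-C.\tag{1}$$

It holds with $C=0$ in a stochastic environment. It also holds if that environment is corrupted so that $\sum_t\max_i|\mu_{t,i}-\mu_i|\le C/2$.

**Definition 3.1 (Pure global differential privacy).** A policy is $\epsilon$-DP if changing one row of a loss table in $\mathbb R^{T\times K}$ multiplies the probability of any set of action sequences by at most $\exp(\epsilon)$.

## 4 Methodology

The algorithm uses a small constant $\theta$ and a nonincreasing function $A$, called the *profile*. For finite $p$ and $g\le1$, the profile is a constant multiple of $1/g+1/(\epsilon g^\alpha)$. Thus $A(g)/g$ has the order of the number of samples needed to resolve a gap $g$ privately. Appendix A fixes all parameters.

**Deficits and epochs.** Arm $i$ has a *deficit* $D_i$, which tracks its excess loss, and a *clock* $m_i$. A global *tax* $\Lambda$ is added to all deficits to keep the sampling weights bounded. Each arm proceeds in its own epochs. Opening an epoch $e$ of arm $i$ freezes

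$$D_e=D_i,\quad m_e=m_i,\quad \Lambda_e=\Lambda,\quad g_e=\frac{D_e}{m_e},\quad a_e=A(g_e),\quad w_i=w_e=\frac{a_e}{\theta D_e},$$

and starts a fresh private counter with parameter $g_e$. We call $a_e$ the *amplitude* and $w_i$ the *weight*.

When the epoch closes, its counter supplies a *report* $\widehat X_e\in[-a_e,a_e]$. With $\lambda_e=\Lambda-\Lambda_e$, we then set

$$D_i\leftarrow D_e+\frac{\widehat X_e-\theta a_e}{w_e}+\lambda_e.\tag{2}$$

To *renew* an arm is to close its epoch and open another.

**Duels.** Each round selects an *incumbent* and a *challenger*. If they differ, the round is a *duel*. The challenger's counter then pulls the challenger with probability $1/2-\pi$ and the incumbent otherwise, so only one loss is observed. The *tilt* $\pi$ favors the side that has done better during the epoch. The counter estimates the accumulated loss of the challenger minus that of its opponents. It raises an *alarm* when this estimate reaches $a_e$ in absolute value, and it *overflows* when its capacity is used up.

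**Algorithm 1: PrivDuel.** Set $\Lambda=0$ and $D_i=m_i=m_0:=KA(1)/\theta$. Open an epoch for every arm, so that $w_i=1/K$. In each round $t$:

1. Let $W=\sum_iw_i\le1$. Draw the incumbent $J_t=i$ with probability $w_i/W$. Independently, nominate arm $i$ with probability $w_i$, and nobody with probability $1-W$. The challenger $J_t'$ is the nominee, or $J_t$ if there is none.
2. If $J'_t=J_t$, pull this arm and ignore its loss. Otherwise the counter of $J_t'$ plays a duel against $J_t$.
3. Every arm $i\ne J_t$ receives a *tick*: $m_i\leftarrow m_i+\theta^2$.
4. Renew every arm whose epoch $e$ has raised an alarm, has overflowed, or has received at least $m_e$ ticks. The last case is a *timeout*.
5. While $\sum_iw_i>1$, raise $\Lambda$ to the minimum of $\Lambda_e+\theta D_e$ over open epochs, and renew the arms attaining it. Their epochs are *taxed out*.

**Warm-up for bounded losses.** When $p=\infty$, we first run Algorithm 1 with a cheaper counter that does not tilt. If the amplitudes of its epochs exhaust a fixed budget, we restart with the main counter. Only this warm-up uses $T$.

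**Theorem 4.1 (Privacy).** *PrivDuel, with or without the warm-up, is $\epsilon$-DP.*

## 5 Main results

For a gap vector $\Delta$, write

$$\Gamma_1=L\sum_{i\ne i^\star}\frac1{\Delta_i},\qquad \Gamma_2=\frac L\epsilon\sum_{i\ne i^\star}\frac1{\Delta_i^{\alpha}}.$$

**Theorem 5.1 (Adversarial regret).** *Let $1<p<\infty$. In every environment, PrivDuel satisfies*

$$R_T=O\Big(\sqrt{KT}+(K/\epsilon)^{1-1/p}T^{1/p}\Big).$$

**Theorem 5.2 (Stochastic and corrupted regret).** *Let $1<p<\infty$. Whenever (1) holds, the same algorithm satisfies*

$$R_T=O\Big(\Gamma_1+\Gamma_2+\sqrt{C\Gamma_1}+C^{1/p}\Gamma_2^{1-1/p}\Big).$$

*In particular, $R_T=O(\Gamma_1+\Gamma_2)$ in every stochastic environment.*

Every term in these bounds is necessary. Part (a) below is essentially due to Wu et al. (2023), and part (b) for $C=0$ and $p\le2$ to Tao et al. (2022). We include a proof covering all cases.

**Theorem 5.3 (Lower bounds).** *There is a universal $c>0$ with the following property. Let $1<p<\infty$, and let $\bar R_T$ be the supremum of the regret of an $\epsilon$-DP policy over stochastic environments.*

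*(a) $\bar R_T\ge c\min\{T,\ \sqrt{KT}+(K/\epsilon)^{1-1/p}T^{1/p}\}$.*

*(b) Fix a gap vector $\Delta\in[0,1/2]^K$ and $\beta\in(0,1/3)$. Suppose that $T$ is sufficiently large and $\bar R_T\le T^{1-3\beta}$. For every $C\in[0,T^\beta]$ there is an environment, stochastic if $C=0$, in which the policy satisfies (1) and*

$$R_T\ge c\beta\Big(\Gamma_1+\Gamma_2+\sqrt{C\Gamma_1}+C^{1/p}\Gamma_2^{1-1/p}\Big).$$

**Theorem 5.4 (Bounded losses).** *For $p=\infty$, PrivDuel with the warm-up satisfies all of the following.*

*(a) In every environment, $R_T=O(\min\{T,\sqrt{KT}+KL^4/\epsilon\})$. This is always $O(\sqrt{KT/\epsilon})$.*

*(b) In a stochastic environment, $R_T=O\big(\Gamma_1+\frac L\epsilon\sum_{i\ne i^\star}\log\frac3{\Delta_i}\big)$.*

*(c) Whenever (1) holds, $R_T=O(\Gamma_1+\sqrt{C\Gamma_1}+KL^4/\epsilon)$.*

### 5.1 Proof sketches

Complete proofs are in Appendices C–E.

**Alarms pay for themselves.** Untilted duels have no expected cost, because the two roles are drawn from proportional weights. The regret therefore equals that of the incumbents minus the gain from tilting. A potential argument charges each epoch $O(\theta a_e)$ toward the incumbents' regret (Lemma D.5). Tilting gains at least $a_e\Pr(\text{alarm})/24-\theta a_e$ in expectation (Lemma D.2). For small $\theta$, only the timeouts remain to be paid for:

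$$R_T=O\Big(\frac{KL}\epsilon+\mathbb E\sum_{e\text{ timeout}}a_e\Big).$$

**Stochastic and adversarial regret.** Each arm has $O(L)$ timeouts. For any $z>0$, the amplitude of a timeout is at most $A(z)$ plus $z$ times the weight accumulated over its ticks. Taking $z$ proportional to the arm's gap gives Theorem 5.2. The optimal arm causes no difficulty, since it receives ticks only when the incumbent is suboptimal. Taking a common $z$ at each time scale gives Theorem 5.1.

**Remark 5.5 (Why the extra logarithms disappear).** For finite $p$, level $j$ of the tree clips at a threshold proportional to $2^{-\alpha j/3}$. The bias per sample grows as $2^{j/3}$, but the blocks shrink as $2^{-j}$. Both bias and privacy noise are therefore summable over levels. For $p=\infty$ the thresholds cannot decay in this way, and logarithms appear in the privacy term.

## 6 Discussion

Under any finite moment assumption, private adaptation to the environment costs only a constant factor. The constants we obtain are large and depend on $p$, and we make no claim about practical performance. The learner must know the moment bound, and the gap-dependent results assume a unique optimal arm. For bounded losses, we do not claim that the logarithms in the privacy terms of Theorem 5.4 are optimal.

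## A Complete algorithm specification

### A.1 Calibration

Set $\kappa=\max\{3,\alpha\}$ and $\theta=10^{-5}/\kappa$, and write $\bar g=\min\{g,1\}$. Lemmas D.1 and D.3 choose a small constant $c_b\le1/2$ and then a large constant $c_A\ge1$. Both depend only on $p$.

For finite $p$, the profile, clipping thresholds and level budgets are

$$A(g)=c_A\Big(\frac1{\bar g}+\frac1{\epsilon\bar g^{\alpha}}\Big),\qquad b_j=(c_b\bar g2^{j/3})^{-\alpha},\qquad\gamma_j=\frac1{j(j+1)}.$$

For $p=\infty$, let $H=\lceil3\log_2(1/(c_b\bar g))\rceil$ and set

$$A(g)=c_A\Big(\frac1{\bar g}+\frac{\log^3(3/\bar g)}\epsilon\Big),\qquad b_j=\mathbf 1\{j\le H\},\qquad\gamma_j=\frac1{2j(j+1)}+\frac{\mathbf 1\{j\le H\}}{2H}.$$

In both cases $\sum_{j\ge1}\gamma_j=1$, so $\omega_j:=1+\sum_{k<j}\gamma_k$ lies in $[1,2]$. The warm-up replaces $A$ by

$$A^\circ(g)=c_A\Big(\frac1{\bar g}+\frac{\log(3/\bar g)}\epsilon\Big).$$

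Each of the three profiles is nonincreasing and constant on $[1,\infty)$. Its logarithm is $\kappa$-Lipschitz as a function of $\log g$. In each case $K/\epsilon\le m_0=O(K/\epsilon)$.

A counter with parameter $g$ has amplitude $a=A(g)$. Let $N=2^h$ be the power of two satisfying

$$13a/(\theta\bar g)\le N<26a/(\theta\bar g).\tag{3}$$

The counter overflows upon completing $N-1$ duels. A counter that has played no duel reports $0$.

In the counter's $s$-th duel, let $\pi_s$ be the tilt and $o_s$ the observed loss. Put $c_s=1/(1/2-\pi_s)$ if the challenger was pulled, and $c_s=-1/(1/2+\pi_s)$ otherwise.

### A.2 The tree counter

For $0\le j\le h$, split $\{1,\dots,N\}$ into $2^j$ consecutive blocks of equal length. For $j\ge1$, let $\mathcal L_j$ be the odd-numbered, or *left*, blocks. A left block $B$ has level $j(B)$ and right sibling $B^+$.

For $0\le n<N$, let $\mathcal D(n)$ be the set of left blocks $B$ with $n+1\in B^+$. This is the partition of $\{1,\dots,n\}$ given by the binary expansion of $n$. From the releases $Y_B$ defined below, form

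$$\widetilde X_n=\sum_{B\in\mathcal D(n)}Y_B,\qquad V_n=\sum_{B\in\mathcal D(n)}\omega_{j(B)}Y_B.$$

**Algorithm 2: Tree counter.** In duel $s$:

1. Use the tilt $\pi_s=V_{s-1}/(12a)$.
2. For the left block $B$ ending at $s$, with $j=j(B)$, release
$$Y_B=\sum_{r\in B}c_r\,\mathrm{clip}_{b_j}(o_r)+\mathrm{Lap}\Big(\frac{8b_j}{\epsilon\gamma_j}\Big).$$
3. Raise an alarm if $|\widetilde X_s|\ge a$.

When closed after $\tau$ duels, report $\widehat X=\mathrm{clip}_a(\widetilde X_\tau)$. Here $\mathrm{Lap}(0)$ means $0$.

To see that the tilt is valid, note that levels in $\mathcal D(n)$ increase from left to right, and each initial segment is some $\mathcal D(n')$ with $n'\le n$. Before an alarm, all these partial sums have absolute value less than $a$. Summation by parts gives $|V_n|\le3a$. Hence $|\pi_s|\le1/4$ and $|c_s|\le4$.

### A.3 The warm-up

**Algorithm 3: Threshold counter.** Use $\pi_s=0$ and keep the hidden sum $U_n=\sum_{s\le n}c_s\,\mathrm{clip}_1(o_s)$. Draw a hidden $Z_0\sim\mathrm{Lap}(16/\epsilon)$.

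After every $k_0=\lceil\theta a/8\rceil$ duels, draw $Z_n\sim\mathrm{Lap}(32/\epsilon)$ and raise an alarm if $|U_n|+Z_n\ge a+Z_0$. When closed after $\tau\ge1$ duels, report $\mathrm{clip}_a(U_\tau+Z')$, where $Z'\sim\mathrm{Lap}(8/\epsilon)$.

The warm-up runs Algorithm 1 with profile $A^\circ$ and threshold counters. It halts as soon as the total amplitude of all opened epochs exceeds

$$M=KA^\circ(1)L^4=\Theta(KL^4/\epsilon).$$

The remaining rounds are played by a fresh copy of Algorithm 1 with profile $A$ and tree counters.

### A.4 Well-definedness

Step 5 maintains $0\le\lambda_e\le\theta D_e$. Thus (2) multiplies a deficit by a factor in $[1-2\theta,1+2\theta]$, and deficits stay positive.

Clocks are frozen during Step 5. After an arm's first renewal in that loop, each further renewal follows a rise of exactly $\theta D_i$ in $\Lambda$ and multiplies $D_i$ by $1+\theta-\theta^2$. Weights tend to zero as deficits grow. A bounded rise of $\Lambda$ therefore makes every weight at most $1/K$, and it takes boundedly many iterations.

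By induction on rounds, the number of epochs and the quantities $D_e,1/D_e,a_e,\Lambda$ are bounded in terms of $(p,K,T,\epsilon)$. This justifies all exchanges of sums and expectations below.

## B Auxiliary technical tools

**Privacy mechanisms** (Dwork & Roth, 2014). Shifting a $\mathrm{Lap}(b)$ density by $d$ changes it by a factor of at most $\exp(|d|/b)$. AboveThreshold compares queries of sensitivity $d$ with a threshold and stops at the first positive answer. With threshold noise $\mathrm{Lap}(2d/\epsilon')$ and query noise $\mathrm{Lap}(4d/\epsilon')$, its answers are $\epsilon'$-DP.

**Maximal inequalities.** If $\exp(uZ_n)$ is a supermartingale with $Z_0=0$ and $u>0$, Ville's inequality gives $\Pr(\max_nZ_n\ge z)\le\exp(-uz)$. Hence $\mathbb E\max_nZ_n\le1/u$. For a martingale, Doob's inequality gives $\mathbb E\max_{n\le N}Z_n^2\le4\mathbb EZ_N^2$.

**Change of measure** (Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). For any event $E$, the Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$. If two stochastic bandits differ only in arm $i$, the divergence between their interaction laws is the divergence between that arm's laws times its expected number of pulls in the first bandit.

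## C Privacy analysis

*Proof of Theorem 4.1.* Let the transcript consist of all $(J_t,J_t',I_t)$, all releases $Y_B$, and all threshold answers and reports. Its past determines every weight, tilt, epoch boundary and counter parameter, and the end of the warm-up.

Fix a transcript and two tables that differ only in round $t$. Given the transcript, the rounds and coefficients entering each release or query are fixed. The density of the transcript is a product of:

- factors for the draws of arms, which do not depend on the table;
- one factor for each Laplace release;
- for each threshold counter, the probability of its answers to its fixed queries, obtained by integrating out its independent threshold noise.

If round $t$ is not a duel, no factor changes. Otherwise only the factors of the one counter that played round $t$ change.

For a tree counter, round $t$ enters at most one release per level. It shifts the level-$j$ release by at most $4\cdot2b_j$. The density ratio is thus at most $\prod_j\exp(\epsilon\gamma_j)\le\exp(\epsilon)$.

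For a threshold counter, $U_n$ has sensitivity $4$. The answers and the report each contribute a ratio of at most $\exp(\epsilon/2)$.

Integrating over transcripts proves the theorem. ∎

## D Proofs of lemmas

### D.1 One counter on a fixed schedule

A *schedule* is a deterministic list of fewer than $N$ duels. Each specifies the loss laws of the two arms, and losses are independent across duels. Let $x_s\in[-2,2]$ be the challenger's mean minus the incumbent's mean in duel $s$. Write $X_n=\sum_{s\le n}x_s$ and $X_B=\sum_{s\in B}x_s$.

The counter runs for $\tau$ duels, until an alarm or the end of the list. For the analysis, pad the list to length $N$ with zero losses, and continue after $\tau$ with zero tilt.

Let $v=1+b_0^{2-p}$ for finite $p$ and $v=1$ for $p=\infty$. Every admissible loss $\ell$ satisfies

$$|\mathbb E\,\mathrm{clip}_{b_j}(\ell)-\mathbb E\ell|\le c_b\bar g2^{j/3},\qquad\mathbb E\,\mathrm{clip}_{b_j}(\ell)^2\le v.\tag{4}$$

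Indeed, for finite $p$ the bias is at most $b_j^{1-p}$. The second moment is at most $1$ if $p\ge2$, and at most $b_j^{2-p}\le b_0^{2-p}$ otherwise. For $p=\infty$, the bias is zero when $j\le H$, and at most $1\le c_b\bar g2^{j/3}$ when $j>H$.

Define

$$\eta_j=2c_bN\bar g2^{-2j/3},\qquad\sigma_j^2=8vN2^{-j}+\frac{128b_j^2}{\epsilon^2\gamma_j^2},\qquad\Sigma^2=N+\sum_{j=1}^h\frac{2^j\eta_j^2+j^2\sigma_j^2}{\gamma_j}.$$

**Lemma D.1 (Calibration).** *For sufficiently small $c_b$ and then all sufficiently large $c_A$, we have $\Sigma\le\theta a/7$ for all $g$ and $\epsilon$.*

*Proof.* We use (3) and $1/\gamma_j\le2j(j+1)$. The bias terms satisfy

$$\sum_j\frac{2^j\eta_j^2}{\gamma_j}\le8\Big(\frac{26c_ba}\theta\Big)^2\sum_{j\ge1}j(j+1)2^{-j/3}.$$

Choose $c_b$ so that this is at most $\theta^2a^2/98$. In the rest of the proof, implied constants do not depend on $c_A$.

The term $N$ and the sampling terms total $O(Nv)$. For finite $p$ we have $b_0^{2-p}=c_b\bar gb_0$, so $Nv=O(a/\bar g+ab_0)=O(a^2/c_A)$. For $p=\infty$, likewise, $Nv=O(a/\bar g)=O(a^2/c_A)$.

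The remaining terms total $128\epsilon^{-2}\sum_jj^2b_j^2/\gamma_j^3$. For finite $p$, geometric decay of $b_j$ makes this $O(b_0^2/\epsilon^2)$. For $p=\infty$, it is at most $128\epsilon^{-2}H^3(2H)^3$. Both are $O(a^2/c_A^2)$. Taking $c_A$ large finishes the proof. ∎

**Lemma D.2 (Accuracy and gain).** *On every schedule, the tree counter satisfies*

$$\mathbb E|\widehat X-X_\tau|\le\theta a,\qquad\mathbb E\sum_{s\le\tau}\pi_sx_s\ge\frac a{24}\Pr(\mathrm{alarm})-\theta a.$$

*Proof.* **Block errors.** The conditional mean of $c_s\mathrm{clip}_{b_j}(o_s)$ given the past is the difference of the two clipped means. It is deterministic, whatever the tilt. For $B\in\mathcal L_j$ we can therefore write

$$Y_B=X_B+\eta_B+\zeta_B.$$

Here $\eta_B$ is deterministic with $|\eta_B|\le\eta_j$ by (4), and $\zeta_B$ is the Laplace noise plus $N2^{-j}$ martingale differences.

Each difference has absolute value at most $6b_j$ and conditional variance at most $8v$. We have $\exp(z)\le1+z+z^2$ for $|z|\le1$, and $\mathbb E\exp(u\,\mathrm{Lap}(b))\le\exp(2u^2b^2)$ for $u^2b^2\le1/2$. Consequently,

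$$\mathbb E[\exp(u\zeta_B)\mid\text{history before }B]\le\exp(u^2\sigma_j^2)\qquad\text{for }|u|\le1/\sigma_j.\tag{5}$$

Since $|\mathcal L_j|=2^{j-1}$, Markov's inequality gives $\sum_{B\in\mathcal L_j}\Pr(|\zeta_B|>z\sigma_j)\le\exp(2j-z)$. Integrating this tail yields

$$\mathbb E\sum_{B\in\mathcal L_j}\zeta_B^2\mathbf 1\{|\zeta_B|>2j\sigma_j\}\le10j^2\sigma_j^2,\qquad\mathbb E\max_{B\in\mathcal L_j}\zeta_B^2\le14j^2\sigma_j^2.\tag{6}$$

**Accuracy.** Let $\mathcal E=\max_{n<N}|\widetilde X_n-X_n|$. Each $\mathcal D(n)$ has at most one block per level. By (6), Cauchy–Schwarz and $\sum_j\gamma_j\le1$,

$$\mathbb E\mathcal E\le\sum_j(\eta_j+4j\sigma_j)\le5\Sigma.$$

Without an alarm, $\widehat X=\widetilde X_\tau$. Suppose instead that $\widetilde X_\tau\ge a$. Then $\widehat X=a$ and $X_\tau\ge a-\mathcal E$, while $X_\tau\le X_{\tau-1}+2\le a+\mathcal E+2$. The negative case is symmetric. Thus

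$$\mathbb E|\widehat X-X_\tau|\le5\Sigma+2\le7\Sigma\le\theta a.$$

**A pathwise inequality for the gain.** Fix $n<N$. Put $X_B^n=\sum_{s\in B,\,s\le n}x_s$, and let $Q_j$ be the sum of $(X_B^n)^2$ over all level-$j$ blocks. For a left block, put $y_B=X^n_{B^+}$. If $y_B\ne0$, then $X_B^n=X_B$. Hence

$$\sum_{s\le n}V_{s-1}x_s=\sum_{j=1}^h\omega_j\sum_{B\in\mathcal L_j}Y_By_B,\qquad\sum_{B\in\mathcal L_j}X_By_B=\frac{Q_{j-1}-Q_j}2.$$

Summation by parts gives

$$\sum_{j=1}^h\omega_j\frac{Q_{j-1}-Q_j}2=\frac{Q_0}2+\sum_{j=1}^h\frac{\gamma_jQ_j}2-\frac{\omega_{h+1}Q_h}2.$$

Now $Q_0=X_n^2$, $Q_h\le4N$, $Q_j\ge\sum_{B\in\mathcal L_j}y_B^2$ and $\omega_j\le2$. Therefore

$$\sum_{s\le n}V_{s-1}x_s\ge\frac{X_n^2}2-4N+\sum_j\omega_j\sum_{B\in\mathcal L_j}\Big[\Big(\eta_By_B+\frac{\gamma_j}8y_B^2\Big)+\Big(\zeta_By_B+\frac{\gamma_j}8y_B^2\Big)\Big].\tag{7}$$

**Uniform control of the errors.** For all $z$ and $y$, we have $zy+\gamma_jy^2/8\ge-2z^2/\gamma_j$. At level $j$, the first parentheses in (7) thus sum to at least $-2^j\eta_j^2/\gamma_j$.

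Split the nonzero second parentheses at level $j$ into three groups. For each group, we bound the expected maximum over $n$ of the negative part of its sum.

1. At most one block has a sibling $B^+$ that is partly, but not fully, contained in $[1,n]$. By (6), it contributes at most $28j^2\sigma_j^2/\gamma_j$.
2. Consider blocks with $B^+\subseteq[1,n]$ and $|X_{B^+}|>16j\sigma_j/\gamma_j$. Their terms are nonnegative unless $|\zeta_B|>2j\sigma_j$. By (6), they contribute at most $20j^2\sigma_j^2/\gamma_j$.
3. The remaining blocks have $B^+\subseteq[1,n]$ and deterministic coefficients $y_B=X_{B^+}$ with $|y_B|\le16j\sigma_j/\gamma_j$. They form an initial segment of a deterministic list. Let $u=\gamma_j/(16j\sigma_j^2)$. Then $|uy_B|\le1/\sigma_j$ and $u^2y_B^2\sigma_j^2\le u\gamma_jy_B^2/8$. By (5), the exponential of $-u$ times the partial sums along the list is a supermartingale. By Ville's inequality, this group contributes at most $1/u\le16j^2\sigma_j^2/\gamma_j$.

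These bounds sum to $64j^2\sigma_j^2/\gamma_j$. Because they are uniform in $n$, we may put $n=\tau$ in (7) and obtain

$$\mathbb E\sum_{s\le\tau}V_{s-1}x_s\ge\tfrac12\mathbb EX_\tau^2-128\Sigma^2.$$

Finally, $X_\tau^2\ge\widehat X^2-2a|\widehat X-X_\tau|$, so $\mathbb EX_\tau^2\ge a^2\Pr(\mathrm{alarm})-2\theta a^2$. Divide by $12a$ and use $\Sigma\le\theta a/7$. ∎

**Lemma D.3 (Threshold counter).** *Let $p=\infty$ and let $c_A$ be sufficiently large. On every schedule, the threshold counter satisfies*

$$\mathbb E|\widehat X-X_\tau|\le\theta a,\qquad a\Pr(\mathrm{alarm})\le\mathbb E|X_\tau|+\theta a.$$

*Proof.* The case of an empty schedule is trivial. Otherwise, let

$$\mathcal E=\max_n|U_n-X_n|+|Z_0|+\max_{n\ge1}|Z_n|+|Z'|,$$

where the second maximum is over possible query times. There are at most $N/k_0\le208/(\theta^2\bar g)$ of these. Doob's inequality and the Laplace tail give

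$$\mathbb E\mathcal E=O\big(\sqrt{a/\bar g}+\log(3/\bar g)/\epsilon\big)=O(a/\sqrt{c_A}),$$

with constants independent of $c_A$. Choose $c_A$ so that $\mathbb E\mathcal E\le\theta a/4$ and $k_0\le\theta a/4$.

The last query strictly before $\tau$, if any, was answered negatively. Hence $|X_\tau|\le a+\mathcal E+2k_0$, and

$$|\widehat X-X_\tau|\le|\widehat X-\mathrm{clip}_a(X_\tau)|+(|X_\tau|-a)_+\le2\mathcal E+2k_0.$$

This proves the first claim. An alarm implies $a\le|X_\tau|+\mathcal E$, which proves the second. ∎

### D.2 The interaction of the counters

A *run* is an execution of Algorithm 1 for at most $T$ rounds, with either counter and its profile. It may be halted by the warm-up rule. At its end, we close the $K$ open, or *final*, epochs by (2). Sums over $t$ range over the rounds of the run. Whether a round is played is determined before it starts.

Put $x_t=\mu_{t,J'_t}-\mu_{t,J_t}$. Let $X_e$ and $G_e$ be the sums of $x_t$ and $\pi_tx_t$ over the duels of epoch $e$. Let $n_e\le\lceil m_e\rceil\le2m_e$ be its number of ticks. Define

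$$S=\sum_ea_e,\qquad F=\sum_ew_e\lambda_e,\qquad R_0=m_0\log(3+2T/m_0).$$

Then $m_0\le R_0=O(KL/\epsilon)$. Let $S_{\rm al}$ and $S_{\rm to}$ be the parts of $S$ due to alarms and timeouts.

**Lemma D.4 (Each counter faces a fixed schedule).** *For each potential epoch $e$ there is a σ-field $\mathcal G_e$ that determines whether $e$ opens, its frozen parameters, and a schedule. Conditionally on $\mathcal G_e$, its counter runs on that schedule as in Section D.1.*

*Proof.* Label potential epochs by arm and serial number. Give each label an independent random tape. The tape contains the counter's coins and noises, and a separate copy of the entire loss sequence. A duel uses the tape of the epoch that plays it. This epoch is selected before the current loss is read, and losses are independent across rounds. The law of the interaction is therefore unchanged.

Let $\mathcal G_e$ be generated by all other tapes and the coins of Step 1. The tape of $e$ is unused before $e$ opens, so $\mathcal G_e$ determines the opening and the frozen parameters.

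While $e$ is open, its weight and deficit are frozen. Ticks depend only on incumbents, and no other counter reads the duels of $e$. Until $e$ closes, its tape can thus affect the rest of the algorithm only by raising an alarm.

Simulate the run with this alarm suppressed, until $e$ overflows, times out, is taxed out, or the run ends. The list of rounds and incumbents offered to $e$ is $\mathcal G_e$-measurable. The real counter follows this list until its alarm or the end of the list, using a tape independent of $\mathcal G_e$. ∎

In particular, Lemmas D.2 and D.3 apply conditionally to every epoch. We may multiply their conclusions by $1/w_e$ before taking expectations.

**Lemma D.5 (Regret of the incumbents).** *In every run, the amplitude of an epoch is at most twice that of the same arm's previous epoch. Moreover,*

$$\mathbb EF\le52\kappa\theta\,\mathbb ES+2R_0,\qquad\max_i\mathbb E\sum_t(\mu_{t,J_t}-\mu_{t,i})\le52\kappa\theta\,\mathbb ES+3R_0.$$

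*Proof.* Given the past, the mean of $x_t$ is $\sum_{i,j}w_iw_j(\mu_{t,i}-\mu_{t,j})/W=0$. Also, arm $i$ is nominated with probability $w_i$, independently of $J_t$. Thus

$$\mathbb E\sum_eX_e=0,\qquad\mathbb E\sum_{e\text{ of }i}\frac{X_e}{w_e}=\mathbb E\sum_t(\mu_{t,i}-\mu_{t,J_t}).\tag{8}$$

Let $\Lambda$ and $D_i^{\rm end}$ denote final values. Sum (2) over the epochs of arm $i$, and use the accuracy of the reports and (8). This gives

$$0\le\mathbb ED_i^{\rm end}\le m_0+\mathbb E\sum_t(\mu_{t,i}-\mu_{t,J_t})+\mathbb E\Lambda\le m_0+2T+\mathbb E\Lambda.\tag{9}$$

The tax rises only while the weights of the open epochs sum to more than $1$. Hence $\Lambda\le F$.

Consider one epoch and drop its subscript. Let $D',m'$ be the values at its close, and put $g'=D'/m'$. By (2),

$$D'=D(1+\theta y),\qquad y=\frac{\widehat X+w\lambda}a-\theta\in[-2,2].$$

Also $1\le m'/m\le1+2\theta^2$. It follows that $|\log(g'/g)-\theta y|\le6\theta^2$ and $|\log(g'/g)|\le3\theta$.

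By the Lipschitz property, $|A(z)-a|\le6\kappa\theta a$ for $z$ between $g$ and $g'$. This proves the claim about consecutive amplitudes. It also gives

$$\frac1\theta\int_g^{g'}A(z)\frac{dz}z\ge ay-6\theta a-18\kappa\theta a\ge\widehat X+w\lambda-25\kappa\theta a.\tag{10}$$

For each arm, the integrals telescope from $g=1$ to a final value at most $D_i^{\rm end}/m_0$. Since $A$ is constant on $[1,\infty)$, the left sides of (10) sum to at most $(m_0/K)\log(1+D_i^{\rm end}/m_0)$.

Sum over arms. By (8) and accuracy, $\mathbb E\sum_e\widehat X_e\ge-\theta\mathbb ES$. Jensen's inequality and (9) then yield

$$\mathbb EF-26\kappa\theta\,\mathbb ES\le m_0\log\Big(2+\frac{2T+\mathbb E\Lambda}{m_0}\Big)\le R_0+\frac{\mathbb E\Lambda}2\le R_0+\frac{\mathbb EF}2.$$

This is the first inequality. By (9), the incumbents' regret is at most $m_0+\mathbb EF$, which gives the second. ∎

**Lemma D.6 (Total amplitude).** *In every run, $\mathbb ES\le12\,\mathbb E[S_{\rm al}+S_{\rm to}]+26R_0$.*

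*Proof.* Each tick of epoch $e$ is one of its duels with conditional probability $w_e$. Given the history at its opening, its expected number of duels is therefore at most

$$2w_em_e=\frac{2a_e}{\theta g_e}\le\frac{N-1}6,$$

by (3). By Markov's inequality, overflowing epochs contribute at most $\mathbb ES/6$ to $\mathbb ES$.

A taxed-out epoch has $w_e\lambda_e=a_e$, so such epochs contribute at most $F$. A final epoch has amplitude $A(1)$ if it is the arm's first, and otherwise at most twice that of its predecessor. Hence

$$\mathbb ES\le3\big(\mathbb E[S_{\rm al}+S_{\rm to}+F]+\mathbb ES/6\big)+KA(1).$$

Rearrange, and use Lemma D.5 and $2KA(1)\le R_0$:

$$\mathbb ES\le6\,\mathbb E[S_{\rm al}+S_{\rm to}]+312\kappa\theta\,\mathbb ES+13R_0.$$

Since $312\kappa\theta\le1/2$, the claim follows. ∎

**Lemma D.7 (Timeouts).** *(a) With tree counters, $S_{\rm to}=O(\sqrt{KT}+(K/\epsilon)^{1-1/p}T^{1/p})$ for finite $p$, and $S_{\rm to}=O(\sqrt{KT}+KL^4/\epsilon)$ for $p=\infty$.*

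*(b) Let $z_0=K/(\epsilon T)$. In every run, for every gap vector $\Delta$ and every $\rho\in(0,1]$,*

$$R_0+\mathbb ES_{\rm to}\le O(L)\sum_{i\ne i^\star}A(\rho\Delta_i+z_0)+2\rho\,\mathbb E\sum_t\Delta_{J_t}.$$

*Proof.* For every timeout $e$ and every $z>0$,

$$a_e\le A(z)+zw_en_e.\tag{11}$$

If $g_e\ge z$, this follows from monotonicity. Otherwise $a_e=\theta g_ew_em_e\le zw_en_e$. Note also that a timeout multiplies the arm's clock by at least $1+\theta^2$.

(a) Say that a timeout has class $k\ge0$ if $2^km_0\le m_e<2^{k+1}m_0$. Each arm has $O(1)$ timeouts per class. Since $m_e\le n_e\le T$, only classes with $2^k\le\epsilon T/K$ occur.

All ticks of a class-$k$ timeout are among the arm's first $t_k=\lceil2^{k+2}m_0/\theta^2\rceil$ ticks. After $2t_k$ rounds, at most one arm has fewer than $t_k$ ticks, since such an arm was the incumbent in more than half of the rounds. Weights sum to at most $1$ in each round. Thus $\sum w_en_e\le2t_k+t_k$ over class $k$.

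By (11), class $k$ contributes $O(KA(z)+Kz2^k/\epsilon)$. Choose $z=\sqrt{\epsilon2^{-k}}+2^{-k(1-1/p)}$. The contribution is then

$$O\Big(K\sqrt{2^k/\epsilon}+\frac K\epsilon2^{k/p}\Big)\ \text{ if }p<\infty,\qquad O\Big(K\sqrt{2^k/\epsilon}+\frac K\epsilon(k+1)^3\Big)\ \text{ if }p=\infty.$$

Summing over $k$ proves (a).

(b) Clocks stay in $[m_0,m_0+T]$, so each arm has $O(L)$ timeouts. Let $\Delta_{\min}$ be the smallest positive gap. Apply (11) with $z=\rho\Delta_i+z_0$ for arm $i\ne i^\star$, and with $z=\rho\Delta_{\min}+z_0$ for arm $i^\star$.

Since $w_i\le w_i/W$ and $w_{i^\star}\le1$ in each round,

$$\mathbb E\sum_{e\text{ of }i}w_en_e\le\mathbb E\sum_t\mathbf 1\{J_t=i\},\qquad\sum_{e\text{ of }i^\star}w_en_e\le\sum_t\mathbf 1\{J_t\ne i^\star\}.$$

In the sum of the terms $zw_en_e$, the parts proportional to $\rho$ therefore total at most $2\rho\,\mathbb E\sum_t\Delta_{J_t}$ in expectation. The parts proportional to $z_0$ total at most $z_0T=K/\epsilon$. Because $A\ge1/\epsilon$, both this and $R_0$ are absorbed by the stated sum. ∎

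## E Proofs of main results

Consider a run with tree counters, and set $\pi_t=0$ outside duels. Given the past, $J_t$ and $J_t'$, the mean of $\mu_{t,I_t}$ is $\mu_{t,J_t}+(1/2-\pi_t)x_t$. By (8), the regret equals that of the incumbents minus $\mathbb E\sum_eG_e$. Lemmas D.2, D.4 and D.5 give

$$R_T\le3R_0+53\kappa\theta\,\mathbb ES-\tfrac1{24}\mathbb ES_{\rm al}.$$

Substitute Lemma D.6 and recall that $\kappa\theta=10^{-5}$. The coefficient of $\mathbb ES_{\rm al}$ is negative, so

$$R_T\le4R_0+\tfrac1{24}\mathbb ES_{\rm to}.\tag{12}$$

The incumbent is always pulled with probability at least $1/4$. Hence $\mathbb E\sum_t\Delta_{J_t}\le4\,\mathbb E\sum_t\Delta_{I_t}$. By Lemma D.7(b), for every gap vector and every $\rho\in(0,1]$,

$$R_T\le O(L)\sum_{i\ne i^\star}A(\rho\Delta_i+z_0)+\frac\rho3\,\mathbb E\sum_t\Delta_{I_t}.\tag{13}$$

Both inequalities also bound the regret of a run shorter than $T$.

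### E.1 Adversarial regret

*Proof of Theorem 5.1.* If $T<K/\epsilon$, the trivial bound $2T$ suffices. Otherwise $L=O((\epsilon T/K)^{1/p})$, so $R_0=O((K/\epsilon)^{1-1/p}T^{1/p})$. Combine (12) with Lemma D.7(a). ∎

### E.2 Stochastic and corrupted regret

*Proof of Theorem 5.2.* We may assume $R_T>0$. Substituting (1) into (13) and rearranging gives

$$R_T=O\big(\Gamma_1/\rho+\Gamma_2/\rho^\alpha+\rho C\big).$$

If $C\le\max\{\Gamma_1,\Gamma_2\}$, take $\rho=1$. Otherwise take $\rho=\max\{(\Gamma_1/C)^{1/2},(\Gamma_2/C)^{1-1/p}\}$, and use $\alpha(1-1/p)=1/p$. ∎

### E.3 Lower bounds

The instances follow Bubeck et al. (2013). The private divergence bound is of the type proved by Azize & Basu (2022), and the rescaling of gaps follows Ito (2021).

*Proof of Theorem 5.3.* We use two families of laws $P^\mu$ with mean $\mu\in[-1/2,1/2]$ and $p$-th moment at most $1$.

- In the first, $P^\mu$ is supported on $\{-1,1\}$. Set $(r,\iota)=(2,4)$.
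- In the second, $P^\mu$ has mass $|\mu|^{1+\alpha}$ at $\mathrm{sign}(\mu)|\mu|^{-\alpha}$ and its remaining mass at $0$. Set $(r,\iota)=(1+\alpha,4\epsilon)$, so that $1/r=1-1/p$.

Fix a family and a gap vector $\delta\in[0,1/2]^K$. Let $\nu_\delta$ have independent arms with laws $P^{\delta_i}$. For $i\ne i^\star$, obtain $\nu'$ by replacing arm $i$ with $P^{-\delta_i}$. Let $\mathbb M,\mathbb M'$ be the laws of the action sequence, and let $T_i$ count the pulls of arm $i$. We claim that

$$\mathrm{KL}(\mathbb M\|\mathbb M')\le\iota\delta_i^r\,\mathbb E_{\nu_\delta}T_i.$$

For the first family, the arm divergence is $\delta_i\log\frac{1+\delta_i}{1-\delta_i}\le4\delta_i^2$. The claim follows from Appendix B and data processing.

For the second family, fix an action sequence. Its probability is a function of the $T$ loss entries that it observes. By privacy, it varies by a factor of at most $\exp(\epsilon)$ in each entry, and this remains true after integrating out the other entries. The two arm laws have total variation distance $\delta_i^r$. Exchanging them in one entry thus multiplies the probability by at most $1+(\exp(\epsilon)-1)\delta_i^r\le\exp(2\epsilon\delta_i^r)$. Exchanging all $T_i$ entries, taking logarithms and averaging proves the claim.

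Apply the Bretagnolle–Huber inequality to $\{T_i>T/2\}$. The regrets in $\nu_\delta$ and $\nu'$ sum to at least $(T\delta_i/4)\exp(-\mathrm{KL}(\mathbb M\|\mathbb M'))$. Hence

$$\iota\delta_i^r\,\mathbb E_{\nu_\delta}T_i\ge\log\frac{T\delta_i}{8\bar R_T}.\tag{14}$$

(a) Set all positive gaps to $d=\min\{1/2,((K-1)/(\iota T))^{1/r}\}$. Some suboptimal arm has $\mathbb ET_i\le T/(K-1)$, so (14) gives $\bar R_T\ge Td/24$. Take the larger of the bounds from the two families.

(b) Let $T$ satisfy $\Delta_{\min}T^\beta\ge8$ and $\beta\log T\ge4$. Put

$$s=\frac{\beta\log T}\iota\sum_{i\ne i^\star}\Delta_i^{1-r}\ \ge1.$$

For $\rho\in[T^{-\beta},1]$, (14) shows that $\mathbb E\sum_t\Delta_{I_t}\ge s\rho^{-r}$ under $\nu_{\rho\Delta}$.

If $C\le s$, use $\nu_\Delta$, whose regret is at least $s$.

If $C>s$, let $\rho=(s/C)^{1/r}\ge T^{-\beta}$. Let $T'\le T$ be the last round at which $\mathbb E\sum_{t\le T'}\Delta_{I_t}\le C$ under $\nu_{\rho\Delta}$. This sum is at least $C-1/2\ge C/2$. Use $\nu_{\rho\Delta}$ through round $T'$ and $\nu_\Delta$ afterward. Then

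$$R_T=\rho\,\mathbb E\sum_{t\le T'}\Delta_{I_t}+\mathbb E\sum_{t>T'}\Delta_{I_t}.$$

Thus (1) holds and $R_T\ge\rho C/2$.

In both cases $R_T\ge(s+C^{1-1/r}s^{1/r})/4$. The two families have $s=\Omega(\beta\Gamma_1)$ and $s=\Omega(\beta\Gamma_2)$, respectively. Choose the one giving the larger bound. ∎

### E.4 Bounded losses

*Proof of Theorem 5.4.* In this proof, $S$, $S_{\rm al}$ and $S_{\rm to}$ refer to the warm-up. Initially $S\le M$, and a new amplitude is at most twice its predecessor. Hence $S\le3M$ always.

The warm-up has no tilt, so by (8) its regret equals that of its incumbents. By Lemma D.5, this is $O(M)$ against every arm in every environment. Conditionally on the warm-up, the remaining rounds form an oblivious environment to which (12) and (13) apply.

(a) Lemma D.7(a) bounds the regret of the remaining rounds by $O(\sqrt{KT}+M)$. Adding the warm-up and using $R_T\le2T$ gives the first bound. If $T\ge K/\epsilon$, then $L^4=O(\sqrt{\epsilon T/K})$. Otherwise $T\le\sqrt{KT/\epsilon}$. This gives the second bound.

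(c) We have $A(\rho\Delta_i+z_0)=O(1/(\rho\Delta_i)+L^3/\epsilon)$. Apply (13) to the remaining rounds, average, and add the warm-up:

$$R_T\le O(\Gamma_1/\rho+M)+\frac\rho3\,\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$

Now use (1), with $\rho=1$ if $C\le\Gamma_1$ and $\rho=\sqrt{\Gamma_1/C}$ otherwise.

(b) Let $\Gamma^\circ=L\sum_{i\ne i^\star}A^\circ(\Delta_i)$, which has the order claimed in (b). Let $R^\circ=\mathbb E\sum_t\Delta_{J_t}$ be the regret of the warm-up.

Given the past, the mean of $|x_t|$ is at most $\sum_{i,j}w_iw_j(\Delta_i+\Delta_j)/W$. This is at most twice the mean of $\Delta_{J_t}$. Lemmas D.3, D.7(b) and D.5 therefore give, respectively,

$$\mathbb ES_{\rm al}\le2R^\circ+\theta\,\mathbb ES,\qquad R_0+\mathbb ES_{\rm to}\le O(\Gamma^\circ)+2R^\circ,\qquad R^\circ\le52\kappa\theta\,\mathbb ES+3R_0.$$

Also $R_0=O(\Gamma^\circ)$. Substituting into Lemma D.6 yields

$$\mathbb ES\le(2496\kappa\theta+12\theta)\,\mathbb ES+O(\Gamma^\circ).$$

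The coefficient is less than $1/2$. Thus $\mathbb ES=O(\Gamma^\circ)$ and $R^\circ=O(\Gamma^\circ)$.

By Markov's inequality, the warm-up halts with probability at most $\min\{1,O(\Gamma^\circ/M)\}$. Given that it halts, the remaining rounds are stochastic, and (13) with $\rho=1$ bounds their regret by $O(\Gamma_1+M)$. Their contribution to the expected regret is therefore $O(\Gamma_1+\Gamma^\circ)=O(\Gamma^\circ)$. ∎
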